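# Limits of Exact Real-valued Communication for Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-way Truncation sends $O(s)$ real numbers per machine and round. It reaches centralized accuracy under an assumption on the supports of its iterates. Lower bounds that count bits do not say whether other real messages could remove this assumption. We study exact messages that are rational functions of degree at most $D$. In any dimension $N$, $k$ such functions of a standard Gaussian vector retain $O(kD)$ Fisher information about its mean. For one function, the maximum is $\Theta(\min\{N,D^{2/3}\})$. We deduce minimax lower bounds for sparse linear regression with standard Gaussian design, for protocols in which each machine's functions are selected by an initial instruction and a limited number of further bits. With no further bits, the bounds are tight up to logarithmic factors for fixed $D\ge2$, and for one number per machine at every $D\ge 2$. Under mild size conditions, one number of degree $O(d^{3/2})$ per machine attains the centralized rate in dimension $d$, and the exponent $3/2$ is optimal.

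## I. Introduction

Suppose that each of $m\ge2$ machines holds $n$ independent samples from the linear model
$$y_j=\mathbf X_j\theta^*+\epsilon_j,\qquad \|\theta^*\|_0\le s,\quad\|\theta^*\|_2\le1. \tag{1}$$
The entries of $\mathbf X_j\in\mathbb R^{n\times d}$ and $\epsilon_j\in\mathbb R^n$ are independent standard Gaussians. Machine 1 is the master, and the others are local machines. The master alone can reach squared error of order $s\log d/n$. Pooling the data gives the centralized rate $s\log d/(mn)$.

Ren and Haupt [1] proposed Two-way Truncation, which keeps only $O(s)$ entries of each iterate and each gradient. Their guarantee is conditional on their third assumption, which requires little of the error to lie outside the current support. We ask whether some choice of $O(s)$ real numbers achieves the centralized rate without such a hypothesis.

The answer depends on which functions may be sent, since one real number can encode a whole data set. Nor does rounding at a fixed precision simulate even simple messages: the pair $(x_1,x_1+\varepsilon x_2)$ reveals $x_2$ for every $\varepsilon\ne0$. For the squared loss, however, gradients, Hessian entries and local least-squares fits are all rational functions of the data. We therefore allow unlimited precision and arbitrary coefficients, and measure a message by its degree.

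We show that a number of degree $D$ carries at most as much Fisher information as $O(D)$ bits. When it is sent alone, the correct order is $D^{2/3}$ bits. It follows that short algebraic messages of low degree cannot give the centralized rate uniformly over (1) when $d$ and $m$ are large.

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and put $\lambda=\log(dmn)$. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, and $\mathcal L_j(\theta)=\|y_j-\mathbf X_j\theta\|^2/(2n)$. A rational function has degree at most $D$ if its numerator and denominator do. For a statistic $M$ of $X\sim\mathcal N(0,I_N)$, define
$$\mathcal I(M)=\mathbb E\,\|\mathbb E[X\mid M]\|^2 .$$
This is the trace of the Fisher information of $M$ about the mean of $X$.

### A. Related work

Two-way Truncation builds on the methods of Wang et al. [2] and Jordan et al. [3], which send $d$ numbers per round. Fonseca and Nadler [4] obtain sublinear communication when the nonzero coefficients are large enough.

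The closest lower bounds count bits. Braverman et al. [5] proved an interactive tradeoff for sparse means and an $\Omega(m\min\{n,d\})$ bound for sparse regression. Acharya et al. [6] separated interactive from noninteractive sparse estimation. Barnes, Han and Özgür [7] showed that $B$ bits satisfy $\mathcal I(M)\le CB$, and Theorem 1 is a counterpart for messages of infinite entropy. Our passage from information to risk follows the strategy of [5]: truncate the likelihood ratio and measure information under a null distribution.

Algebraic communication complexity counts real messages, for exact computation rather than estimation (Abelson [8]; Luo and Tsitsiklis [9]; Blanc et al. [10]). Krieg, Novak and Ullrich [11] observe that one random continuous measurement can recover a vector to any accuracy with high probability, so continuity alone yields no lower bound. They also store separate data in the integer and fractional parts of a number, as our encoder does. We borrow from Kane [12] the restriction of a polynomial to a random Gaussian circle. We know of no earlier dimension-free bound on $\mathcal I$ that is polynomial in the number and degree of the messages.

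## II. Algorithm

We first define the class of protocols, and then give the algorithm used for our upper bounds.

**Definition.** Let $k,D\ge1$ and $B\ge0$. In a *$(k,D,B)$-protocol*, all machines share random coins, and the link between the master and machine $j$ operates as follows.

1. The first message is an unrestricted *instruction* from the master. It may depend on everything the master has seen.
2. The two sides then exchange at most $B$ bits in total, computed arbitrarily. Machine $j$ also sends at most $k$ exact real numbers.
3. Each real number is a rational function of $(\mathbf X_j,y_j)$ of degree at most $D$. This function, and the order and type of messages on the link, are determined by the coins, the instruction and the earlier bits on the link.

The master may interleave the links and decode arbitrarily. Timing conveys no information. Let $\mathcal R(k,D,B)$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$ over such protocols in model (1).

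**Remark 1.** Consider $H$ rounds of Two-way Truncation at level $k_0$, with any tuning that the master can compute. The master can announce each support $S$ and request $\mathbf X_{j,S}^\top\mathbf X_{j,S}$ and $\mathbf X_{j,S}^\top y_j$. These determine the truncated gradient exactly. Thus the method is simulated with $k\le2Hk_0^2$, $D=2$ and $B\le Hk_0\lceil\log_2d\rceil$.

**The encoder.** Fix a dimension $b\ge4$ and a tolerance $\eta>0$. Draw $v_1,\dots,v_L$ independently and uniformly from the unit sphere of $\mathbb R^b$, where
$$L=\lceil1/p_0\rceil,\qquad p_0=\mathbb P(v_{1,1}^2>1/2).$$
Let $T_q$ be the Chebyshev polynomial of degree $q=\lceil C\sqrt b\,(b+\log(1/\eta))\rceil$. For $z\ne0$, define probabilities
$$\pi_l\ \propto\ T_q\big(4\langle v_l,z\rangle^2/\|z\|^2-1\big)^2,\qquad l=1,\dots,L.$$
Put $\bar l=\sum_l l\pi_l$, $V=\sum_l(l-\bar l)^2\pi_l$ and $U=\sum_l\pi_l\langle v_l,z\rangle$. The encoder and decoder are
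$$\operatorname{Enc}(z)=\bar l+\frac{\eta}{\eta+V}\cdot\frac U8,\qquad \operatorname{Dec}(y)=\sum_l\chi\big(8(y-l)\big)v_l .$$
Here $\chi(x)=x$ for $|x|\le2$, $\chi(x)=0$ for $|x|\ge4$, and $\chi$ is linear in between.

The Chebyshev weights single out a codeword well aligned with $z$. The nearest integer to the message names this codeword, and the remainder carries its inner product with $z$. The factor $\eta/(\eta+V)$ suppresses that inner product when no codeword dominates.

**Algorithm 1 (one round of packed gradients).**

*Parameters.* If $D\ge C_0\lambda^{3/2}$, set
$$b=\min\{d,\lfloor c_0D^{2/3}\rfloor\},\quad \Lambda=\min\{\lambda,1+s\lambda/b\},\quad R=C\sqrt{b\Lambda/n},\quad\eta=ce^{-2\lambda},$$
where $c_0$ is small and $C_0$ is large. Otherwise set $b=\Lambda=1$ and send gradient entries without encoding. Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. Assign $\min\{k,\lceil d/b\rceil\}$ distinct blocks to each local machine in cyclic order.

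1. *Master:* broadcast $\theta^0=\mathcal H_s(-\nabla\mathcal L_1(0))$.
2. *Local machines:* compute $g_j=-\nabla\mathcal L_j(\theta^0)$. For each assigned block $I$, pad $g_{j,I}$ with zeros to length $b$ and send $\operatorname{Enc}(g_{j,I}/R,\,1/2)$, using a fresh encoder in dimension $b+1$.
3. *Master:* apply $(R/\gamma)\operatorname{Dec}$ to each message, with $\gamma$ from Lemma 4. Average the results for each block to obtain $\hat g\in\mathbb R^d$. If some block is unassigned, set $\hat g=0$. Output the projection of $\mathcal H_s(\theta^0+\hat g)$ onto the unit ball.

The codebook is exponentially large in $b$, so no computational efficiency is claimed.

## III. Theoretical Analysis

### A. Main Theorem

**Theorem 1.** *Let $X\sim\mathcal N(0,I_N)$, and let $F$ consist of $k$ rational functions on $\mathbb R^N$ of degree at most $D$.*

*(a) For every measurable $u$ with values in the unit ball of $\mathbb R^N$ and every $t\ge0$,*
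$$\mathbb P\big(\langle u(F(X)),X\rangle\ge t\big)\le Ce^{-ct^2/(kD)}.$$
*In particular, $\mathcal I(F)\le CkD$.*

*(b) If $k=1$, then $\mathcal I(F)\le CD^{2/3}$.*

*(c) For all $N,k,D\ge1$, some such $F$ has $\mathcal I(F)\ge c\min\{N,kD^{2/3}\}$.*

Since $\mathcal I\le N$ always holds, the maximum for one number is of order $\min\{N,D^{2/3}\}$. The tail bound also allows the functions to be selected using the data.

**Corollary 1.** *Let $\beta(X)$ take at most $2^{B+1}$ values. For each value, let $F_\beta$ be as in Theorem 1. Then $M=(\beta(X),F_{\beta(X)}(X))$ satisfies $\mathcal I(M)\le CkD(B+1)$.*

### B. Sparse Linear Regression

**Theorem 2.** *Suppose $1\le s\le d/4$ and $n\ge\max\{s,\log m\}$. Then*
$$\mathcal R(k,D,B)\ \ge\ c\,\frac sn\min\Big\{\frac1{\log m},\ \frac d{m\mathcal K}\Big\},\qquad\mathcal K=kD(B+1).$$
*For $k=1$ and $B=0$, the bound holds with $\mathcal K=D^{2/3}$.*

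**Theorem 3.** *Suppose $d\ge3$, $n\ge s\lambda$ and $D\ge2$. Algorithm 1 is a $(k,D,0)$-protocol with risk at most*
$$C\,\frac{s\lambda^2}{mn}\max\Big\{1,\frac d{kD^{2/3}}\Big\}.$$
*If also $d\ge s\lambda$ and $D\ge Cd^{3/2}$, its risk is at most $Cs\lambda/(mn)$, even for $k=1$. The master alone attains risk $Cs\lambda/n$.*

Comparing the two theorems gives the following.

**Corollary 2.** *Suppose $n\ge s\lambda$ and $d\ge4s\lambda$.*

*(i) Up to powers of $\lambda$,*
$$\mathcal R(1,D,0)\asymp\frac sn\min\Big\{1,\frac d{mD^{2/3}}\Big\}\quad\text{for }2\le D\le d^{3/2},$$
$$\mathcal R(k,D,0)\asymp\frac sn\min\Big\{1,\frac d{mk}\Big\}\quad\text{for fixed }D\ge2\text{ and }k\le d.$$

*(ii) Let $d\to\infty$ with $mn\le d^{O(1)}$ and $m\ge\log^2d$. Risk $O(s\log d/(mn))$ requires $kD(B+1)=\Omega(d/\log d)$. With one number per machine and $B=0$, it requires $D=\Omega((d/\log d)^{3/2})$, and it is attained with $D=O(d^{3/2})$.*

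For larger $D$ or $k$ in (i), Theorem 3 is within powers of $\lambda$ of the risk $s/(mn)$, which cannot be improved in order even with pooled data and known support.

**Remark 2.** Take $k_0=O(s)$ in Remark 1, and suppose that $mH^2s^3\log d\le d$. Under the assumptions of Theorem 2, every protocol with that budget has worst-case risk $\Omega(s/(n\log m))$. Thus $m$ machines gain only logarithmic factors over one. This does not contradict the conditional theorem of [1]. It shows that the support assumption cannot simply be dropped, however the messages are redesigned within this class.

## IV. Proofs

### A. Preliminaries

For independent standard Gaussian vectors $X,Z$, put $X(t)=X\cos t+Z\sin t$. The law of this random circle is invariant under shifts of $t$. Write $\kappa_a$ for the volume of the unit ball in $\mathbb R^a$, and $\operatorname{vol}_a$ for Hausdorff measure. We use the following facts.

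**(F1)** A nonzero trigonometric polynomial $f$ of degree at most $K$ satisfies $|\{t\in[0,2\pi]:|f(t)|\le\tau\max|f|\}|\le C\tau^{1/(2K)}$ [13].

**(F2)** Let $\Sigma$ be a minimal submanifold of dimension $a$, without boundary and closed as a subset of Euclidean space. If $f\ge0$ is subharmonic on $\Sigma$ and $x\in\Sigma$, then $\int_{\Sigma\cap B(x,\rho)}f\ge\kappa_a\rho^af(x)$. Complex submanifolds of $\mathbb C^r$ are minimal [14].

**(F3)** The standard Gaussian measure $\mathsf g$ satisfies these inequalities [15]:

- Hypercontractivity: $\mathbb P(X\in A,X(t)\in A)\le\mathsf g(A)^{2/(1+\cos t)}$ for $|t|\le\pi/2$.
- Log-Sobolev: $\mathrm{KL}(\nu\|\mathsf g)\le\frac12\int\|\nabla\log(d\nu/d\mathsf g)\|^2d\nu$.
- For $\ell$-Lipschitz $f$: $\operatorname{Var}_{\mathsf g}f\le\ell^2$ and $(\nu f-\mathsf gf)^2\le2\ell^2\,\mathrm{KL}(\nu\|\mathsf g)$.

**(F4)** Consider the common zeros in $\mathbb R^a$ of $k$ polynomials of degree at most $D$ at which their gradients are independent. Inside a ball of radius $\rho$, this set has volume at most $2^aD^k\kappa_{a-k}\rho^{a-k}$.

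To see (F4), project onto the coordinate subspaces of dimension $a-k$. The absolute Jacobians of these projections sum to at least one. By Bézout's theorem, each point has at most $D^k$ nondegenerate preimages under each projection. The area formula gives the bound.

Finally, taking $u(M)$ in the direction of $\mathbb E[X\mid M]$ and using Jensen's inequality gives
$$\mathcal I(M)\le\mathbb E\langle u(M),X\rangle_+^2. \tag{2}$$

**Lemma 1.** *Let $P$ be a nonzero vector-valued polynomial of degree at most $K$, where $K\ge1$. Put $\alpha=1/(4K)$ and $A=\mathbb E\|P(X)\|^\alpha$. Then*
$$\mathbb E\|P(X)\|^{-\alpha}\le C/A,\qquad\mathbb E\|P(\sqrt2X+iZ)\|^{\alpha/2}\le C\sqrt A .$$

*Proof.* Let $S=\max_t\|P(X(t))\|$. Apply (F1) to a unit linear functional of $P(X(t))$ that attains $S$. Shift invariance gives $\mathbb P(\|P(X)\|\le\tau S)\le C\tau^{2\alpha}$, and hence $\mathbb E(S/\|P(X)\|)^\alpha\le C$.

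The first claim follows from $S\ge\|P(Z)\|$ and independence. Cauchy–Schwarz gives $\mathbb ES^{\alpha/2}\le C\sqrt A$. By the maximum principle, $\|P(X(ia))\|\le e^{Ka}S$ for $a>0$. Taking $\sinh a=1$ proves the second claim. ∎

### B. Proof of Theorem 1(a) and Corollary 1

We first show that a few polynomials cannot locate a Gaussian point in moderate dimension. A real level set may be tiny, but the complex level set through the same point is always large.

**Lemma 2.** *There is an absolute $\delta>0$ with the following property. Let $G:\mathbb R^r\to\mathbb R^k$ be polynomial of degree at most $D$. Put $K=kD$, and suppose $r\ge4K$. For $v\sim\mathcal N(0,I_r)$ and every measurable $\psi$,*
$$\mathbb P\big(\|v-\psi(G(v))\|<\delta\sqrt r\big)\le Ce^{-cr/K}.$$

*Proof.* By approximation and Fatou's lemma, we may assume that $\psi$ is continuous. We may then also assume that $G'$ has generic rank $k$, by replacing $G$ with $G+\varepsilon(v_1,\dots,v_k)$ and letting $\varepsilon\to0$.

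For $z\in\mathbb C^r$, let $J(z)$ be the norm of the vector of $k\times k$ minors of $G'(z)$. These minors have degree at most $K$, and $\log J$ is plurisubharmonic.

*Step 1: smoothing the Jacobian.* Let the real and imaginary parts of $g\in\mathbb C^r$ be independent standard Gaussians. The function $\varphi(z)=\mathbb E\log J(z+g)$ is smooth and plurisubharmonic.

For fixed $z$ and $g$, the mean of $\log J(z+\zeta g)$ over $|\zeta|=\tau$ is at least $\log J(z)$. It is convex in $\log\tau$, with slope at most $K$ by the degree bound. By the heat equation, the derivative of $\mathbb E\log J(z+\tau g)$ at $\tau=1$ is the Laplacian $\Delta\varphi(z)$. Therefore
$$\varphi\ge\log J,\qquad\Delta\varphi\le K. \tag{3}$$

The vector $v+g$ has the law of $\sqrt2X+iZ$. With $\alpha=1/(4K)$, Jensen's inequality, Hölder's inequality and Lemma 1 give
$$\mathbb Ee^{\alpha(\varphi(v)-\log J(v))/4}\le\big(\mathbb EJ(v+g)^{\alpha/2}\big)^{1/2}\big(\mathbb EJ(v)^{-\alpha}\big)^{1/4}\le C .$$
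Thus $\varphi(v)\le\log J(v)+r$ except with probability $Ce^{-r/(16K)}$. Also $\|v\|\le2\sqrt r$ except with probability $e^{-r/2}$.

Let $E\subset\mathbb R^r$ be the set on which both inequalities hold and $\|v-\psi(G(v))\|<\delta\sqrt r$. The Gaussian density is at most one, so it suffices to prove $\operatorname{vol}_r(E)\le e^{-r}$. Below we use $D^k\le e^r$, and $c^r\le\kappa_ar^{a/2}\le C^r$ for $r/2\le a\le2r$.

*Step 2: the total weight of the complex level sets.* Define
$$W=\{z\in\mathbb C^r:\|z\|<3\sqrt r,\ \operatorname{Im}G(z)=0,\ J(z)>0\},$$
$$w(y)=\int_{W\cap G^{-1}(y)}J^{-1}\,d\!\operatorname{vol}_{2r-2k},\qquad y\in\mathbb R^k.$$
The coarea Jacobian of $G:W\to\mathbb R^k$ is at most $J$. Indeed, put $H=(G'G'^*)^{-1}$. The shortest tangent vector mapped to $\xi\in\mathbb R^k$ has squared length $\xi^\top(\operatorname{Re}H)\xi$. The Jacobian is therefore $\det(\operatorname{Re}H)^{-1/2}$. By concavity of $\log\det$, this is at most $(\det H)^{-1/2}=J$.

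The coarea formula and (F4) now give
$$\int_{\mathbb R^k}w(y)\,dy\le\operatorname{vol}_{2r-k}(W)\le C^r. \tag{4}$$

*Step 3: the weight of one level set.* The complex critical values of $G$ lie in a proper algebraic set. Hence, for almost every real $y$, the complex level set $\Sigma=G^{-1}(y)$ is a complex submanifold on which $J>0$.

By minimality, $\Delta_\Sigma\varphi$ is the trace of the Hessian of $\varphi$ on the tangent space. The trace on the normal space is nonnegative, since that space is complex and $\varphi$ is plurisubharmonic. Thus (3) gives $\Delta_\Sigma\varphi\le K$.

Fix $v\in E\cap\Sigma$. Since $\Delta_\Sigma\|z-v\|^2=4(r-k)\ge K$, the function $\exp(\|z-v\|^2-\varphi(z))$ is subharmonic on $\Sigma$. By (3) and (F2),
$$w(y)\ge\int_{\Sigma\cap B(v,\sqrt r)}e^{-\varphi}\ge e^{-r}\kappa_{2r-2k}\,r^{r-k}e^{-\varphi(v)}\ge\frac{c^r}{J(v)}. \tag{5}$$

*Step 4: the real level sets.* The set $E\cap G^{-1}(y)$ consists of regular points and lies in a ball of radius $\delta\sqrt r$. By (F4), its volume is at most $C^r\delta^{r-k}$. The real coarea formula, (5) and (4) yield
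$$\operatorname{vol}_r(E)=\int\!\int_{E\cap G^{-1}(y)}J^{-1}\,d\!\operatorname{vol}_{r-k}\,dy\le C^r\delta^{r-k}\int w(y)\,dy\le C^r\delta^{r/2}.$$
A sufficiently small $\delta$ completes the proof. ∎

We now reduce dimension $N$ to dimension $r$. Let $\mathbf Z$ be a standard Gaussian $N\times(r+1)$ matrix, independent of $v\sim\mathcal N(0,I_r)$. Put
$$\omega=\frac{(2\sqrt r\,v,\ r-\|v\|^2)}{r+\|v\|^2},\qquad X=\mathbf Z\omega .$$
Since $\|\omega\|=1$, the vector $X$ is standard Gaussian. For $u=u(F(X))$, we have
$$\mathbf Z^\top u=\langle u,X\rangle\,\omega+\xi .$$
Given $(v,X)$, the vector $\xi$ is centered Gaussian with covariance $\|u\|^2(I-\omega\omega^\top)$. Except with probability $2e^{-r/2}$, both $\|\xi\|$ and $\|v\|$ are at most $2\sqrt r$.

On that event, $\omega_{r+1}\ge-3/5$. If also $\langle u,X\rangle\ge t$, the direction of $\mathbf Z^\top u$ is within $4\sqrt r/t$ of $\omega$. The inverse map
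$$\omega\mapsto v=\sqrt r\,(\omega_1,\dots,\omega_r)/(1+\omega_{r+1})$$
is $C\sqrt r$-Lipschitz on the part of the unit ball where $\omega_{r+1}\ge-4/5$. So for $t\ge C_1\sqrt r$, with $C_1$ large, this direction determines $v$ to within less than $\delta\sqrt r$.

Let $P$ list the numerators and denominators of $F$. For fixed $\mathbf Z$, our estimate of $v$ is a measurable function of
$$G(v)=\big((r+\|v\|^2)^DP(\mathbf Z\omega),\ \|v\|^2\big).$$
This map consists of $2k+1$ polynomials of degree at most $2D$. Lemma 2 gives $\mathbb P(\langle u,X\rangle\ge t)\le Ce^{-cr/(kD)}$ whenever $r\ge24kD$.

Take $r=\lfloor(t/C_1)^2\rfloor$. If this is less than $24kD$, the claimed bound holds after enlarging $C$. This proves the tail bound, and (2) gives $\mathcal I(F)\le CkD$.

For Corollary 1, a union bound multiplies the tail by $2^{B+1}$. Integrate the minimum of this bound and one in (2). ∎

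### C. Proof of Theorem 1(b)

**Lemma 3.** *Let $f$ be a nonconstant ratio of real trigonometric polynomials of degree at most $D$. Let $0<h\le1/4$ and $H>0$. If $t$ and $\tau$ are independent and uniform on $[0,2\pi]$ and $[h,2h]$, then*
$$\mathbb P\Big(\min_\pm|f(t\pm\tau)-f(t)|>e^H|f'(t)|\Big)\le CDh/H .$$

*Proof.* Factoring the numerator and denominator of $f'$ gives
$$\log\Big|\frac{f'(t+\zeta)}{f'(t)}\Big|=\sum_a\varepsilon_a\log\Big|\frac{\sin((w_a-\zeta)/2)}{\sin(w_a/2)}\Big|. \tag{6}$$
There are at most $8D$ terms. Here $\varepsilon_a=\pm1$, and $w_a$ is a zero of the numerator or denominator minus $t$, represented with $|\operatorname{Re}w_a|\le\pi$. Each family of zeros is closed under conjugation. Each $\operatorname{Re}w_a$ is uniform on $[-\pi,\pi]$. We consider $|\zeta|\le2h$.

If $|w_a|\ge4h$, the corresponding term equals
$$-\tfrac12\varepsilon_a\operatorname{Re}\big(\zeta\cot(w_a/2)\big)+O(h^2/|w_a|^2).$$
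By conjugation symmetry, these linear parts sum to $\sigma\operatorname{Re}\zeta$ for a real $\sigma$. Let $\Gamma_\pm$ be the upper semicircle joining $0$ to $\pm\tau$, and choose the one on which $\sigma\operatorname{Re}\zeta\le0$. Each remainder contributes at most $C\int\min\{1,h^2/x^2\}\,dx\le Ch$ in expectation.

If $w=w_a$ satisfies $|w|<4h$, its term on $\Gamma_\pm$ is at most
$$C+\log\frac{6h}{|w|}+\log\frac{6h}{\operatorname{dist}(w,\Gamma_\pm)}.$$
The distance to the full circle gives
$$\operatorname{dist}(w,\Gamma_\pm)\ge\frac{\big||w|^2\mp\tau\operatorname{Re}w\big|}{6h}.$$
Moreover, $\mathbb E_\tau\log_+(1/|1-x\tau|)\le C$ for every real $x$. After summing over both signs and averaging over $\tau$, the bound on the term is at most $C(1+\log(6h/|w|))$. Averaging over $t$, on the event $|w|<4h$, again gives $Ch$.

Let $\Psi$ be the positive part of the supremum of (6) on the chosen semicircle. We have shown that $\mathbb E\Psi\le CDh$. The semicircle has length at most one and almost surely avoids the poles. Integrating $f'$ along it gives $|f(t\pm\tau)-f(t)|\le e^\Psi|f'(t)|$. Markov's inequality finishes the proof. ∎

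We may assume that $F=p/q$ is nonconstant, so that $F(X)$ has no atoms. For $x\ge16$, set
$$\varrho=xD^{1/3},\qquad H=\varrho^2/8,\qquad h=\sqrt x/\varrho,\qquad E=\{\langle u(F(X)),X\rangle\ge\varrho\}.$$
We will show that $\mathbb P(E)\le Cx^{-5/2}$, which implies (b) by (2).

Cut the line into $\lceil e^H\rceil$ intervals of equal probability under $F(X)$. Put $f(t)=F(X(t))$, which is almost surely nonconstant. Let $\tau$ be independent and uniform on $[h,2h]$. We discard two events.

- One of $f(\pm\tau)$ lies in the same interval as $f(0)$. By hypercontractivity, summed over the intervals, this has probability at most $2e^{-H\tan^2(h/2)}\le2e^{-x/32}$.
- Both differences $|f(\pm\tau)-f(0)|$ exceed $e^H|f'(0)|$. By Lemma 3 and shift invariance, this has probability at most $CDh/H\le Cx^{-5/2}$.

Outside these events, some cut point $y_0$ satisfies
$$|f(0)-y_0|\le e^H|f'(0)|. \tag{7}$$

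For each $y$, the equation $f(t)=y$ has at most $2D$ solutions per period. Also, $\mathbb P(\max_t\langle u(y),X(t)\rangle\ge\varrho)\le e^{-\varrho^2/2}$. The area formula and shift invariance therefore give, for every measurable $g\ge0$,
$$2\pi\,\mathbb E\big[1_E\,g(f(0))|f'(0)|\big]\le2De^{-\varrho^2/2}\int g(y)\,dy. \tag{8}$$

Fix a cut point $y_0$, and apply Lemma 1 and Markov's inequality to $p-y_0q$ and to $q$. Except with probability $Ce^{-\varrho^2}$, the variable $\log|F(X)-y_0|$ lies in a fixed interval of length $16D\varrho^2$. Let $g(y)=1/|y-y_0|$ on the corresponding set of $y$, and zero elsewhere. Then $\int g\le32D\varrho^2$.

By (8), the probability that $E$ and (7) both hold is at most
$$Ce^{-\varrho^2}+CD^2\varrho^2e^{H-\varrho^2/2}.$$
Sum over the at most $e^H$ cut points, and use $D\le\varrho^3$ and $\varrho\ge x$. The total is at most $C\varrho^8e^{-\varrho^2/4}\le Cx^{-5/2}$. ∎

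### D. Proofs of Theorem 1(c) and Theorem 3

**Lemma 4.** *Let $b\ge4$ and $\eta\le c$. The encoder has degree at most $C\sqrt b\,(b+\log(1/\eta))$. There is $\gamma=\gamma(b,\eta)\in[c,1]$ such that, for $0<\|z\|\le1$, the vector $\hat z=\operatorname{Dec}(\operatorname{Enc}(z))$ satisfies*
$$\|\hat z\|\le2,\qquad\|\mathbb E\hat z-\gamma z\|\le C\eta .$$
*Its $i$th coordinate has sub-Gaussian norm at most $C(b^{-1/2}+|z_i|/\|z\|)$.*

*Proof.* The $\pi_l$ have numerators and a common denominator of degree $4q$. This gives the degree bound. The summands of $\operatorname{Dec}$ are nonzero on disjoint intervals, so $\operatorname{Dec}$ is bounded by 2 and is 8-Lipschitz. The law of $\hat z$ is invariant under orthogonal maps fixing $z$. Splitting $\hat z$ into parts parallel and orthogonal to $z$ gives the sub-Gaussian bound.

Let $\hat l$ be the nearest integer to $\bar l$, and put $\Gamma=\eta/(\eta+V)$. We claim that
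$$\hat z=\operatorname{Dec}(\bar l)+\Gamma Uv_{\hat l}+O(\eta). \tag{9}$$
If $V\le1/64$, then $|\bar l-\hat l|\le1/8$. The decoder is linear on the relevant range, and (9) holds without error. Otherwise $\Gamma\le64\eta$, and the Lipschitz bound gives (9).

The first term of (9) has mean zero, since negating all codewords negates it. The mean of the second is orthogonally equivariant and homogeneous of degree one in $z$. It therefore equals $\gamma z$ for some $\gamma\le1$.

To bound $\gamma$ below, take $\|z\|=1$. Since $V\ge(1-\pi_{\hat l})/4$, we have $|U-\langle v_{\hat l},z\rangle|\le8V$. Consequently,
$$\gamma\ge\mathbb E\big[\Gamma\langle v_{\hat l},z\rangle^2\big]-8\eta .$$

The variables $\langle v_l,z\rangle^2$ have density proportional to $x^{-1/2}(1-x)^{(b-3)/2}$. Thus $e^{-Cb}\le p_0\le1/2$. The substitution $1-x\mapsto(1-2/b)(1-x)$ shows that each exceeds $1/2+1/b$ with probability at least $cp_0$. With probability at least $c$, one index $l_*$ therefore exceeds this level while all the others are at most $1/2$.

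On that event, the unnormalized weight of $l_*$ is at least $T_q(1+4/b)^2\ge\frac14e^{2q/\sqrt b}$. All other weights are at most one. Hence
$$V\le\sum_l(l-l_*)^2\pi_l\le4L^3e^{-2q/\sqrt b}\le\eta .$$
It follows that $\hat l=l_*$ and $\Gamma\ge1/2$. Thus $\gamma\ge c$ when $\eta$ is small enough. ∎

*Proof of Theorem 1(c).* Let $X\sim\mathcal N(0,I_b)$ with $b$ at least a large constant $b_0$. Encode $z=X/(2\sqrt b)$ with a small constant $\eta$. Since $\|z\|\le1$ except with probability $e^{-b/2}$, Lemma 4 gives $\mathbb E\langle\hat z,X\rangle\ge c\sqrt b$.

Fix a codebook for which this holds. As $\|\hat z\|\le2$, the message has $\mathcal I\ge cb$. Its degree is at most $Cb^{3/2}$.

Now take $b=\min\{N,\lfloor cD^{2/3}\rfloor\}$ and encode $\min\{k,\lfloor N/b\rfloor\}$ disjoint blocks. Their values of $\mathcal I$ add. If $b<b_0$, sending $\min\{k,N\}$ coordinates suffices. ∎

*Proof of Theorem 3.* The encoder's input is quadratic in the data. Lemma 4 and the choice of $b$ therefore give degree at most $D$.

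We use two elementary properties of hard thresholding, valid because $\theta^*$ is $s$-sparse:
$$\|\mathcal H_s(w)-\theta^*\|_\infty\le2\|w-\theta^*\|_\infty,\qquad\|\mathcal H_s(w)-\theta^*\|\le2\max_{|T|\le2s}\|(w-\theta^*)_T\|. \tag{10}$$
Put $e=\theta^*-\theta^0$, which is $2s$-sparse. By Bernstein's inequality and (10), $\|e\|_\infty\le C\sqrt{\lambda/n}$ except with probability $e^{-4\lambda}$. On this event $\|e\|^2\le Cs\lambda/n\le C$. Projecting $\theta^0$ onto the unit ball proves the assertion about the master alone.

Condition on such a $\theta^0$. The vectors $g_j$, $j\ge2$, are independent with mean $e$. Given the residual $y_j-\mathbf X_j\theta^0$, the coordinates of $g_j$ outside $\operatorname{supp}(e)$ are independent centered Gaussians. Bernstein's inequality and chi-squared tails give an event $E_j$, of probability at least $1-e^{-4\lambda}$, on which
$$\|g_j-e\|_\infty\le C\sqrt{\lambda/n},\qquad\|g_{j,I}\|^2\le\frac Cn\min\{b\lambda,\ b+s\lambda\}$$
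for every block $I$. When encoding is used, the second bound is at most $R^2/4$. Every encoder input then has norm between $1/2$ and 1.

Let $\hat g_{ji}$ be the decoded value of $g_{ji}$. By Lemma 4 and Bernstein's inequality, $\hat g_{ji}1_{E_j}$ has sub-Gaussian norm at most $C(|e_i|+\sqrt{\Lambda/n})$. Its mean differs from $e_i$ by at most
$$C\eta R+\mathbb E|g_{ji}|1_{E_j^c}\le C\sqrt{\lambda/(mn)} .$$
Both conclusions also hold when entries are sent directly.

Each block is assigned to at least $Q=\lfloor(m-1)\min\{1,k/\lceil d/b\rceil\}\rfloor$ machines. Suppose $Q\ge1$, and average these truncated variables. Use second moments on $\operatorname{supp}(e)$ and the sub-Gaussian maximal inequality elsewhere. Then (10) bounds the expected squared error by $Cs\lambda\Lambda/(nQ)$. The exceptional events add at most $4me^{-4\lambda}$, because the output lies in the unit ball.

The risk is therefore at most
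$$C\,\frac{s\lambda\Lambda}{mn}\max\Big\{1,\frac d{kb}\Big\}.$$
If $Q=0$, the same bound follows from the accuracy of $\theta^0$.

With encoding, $\Lambda\le\lambda$ and $b\ge c\min\{d,D^{2/3}\}$. Without it, $b=\Lambda=1$ and $D^{2/3}\le C\lambda$. Both cases give the first claim. Under the additional hypotheses, $b=d$ and $\Lambda\le2$, which gives the second. ∎

### E. Proof of Theorem 2

*Step 1: reduction to testing.* Let $c_1$ be a small constant. Define $\mu,\rho,a>0$ by
$$\mu^2=n\rho^2=c_1\min\Big\{\frac1{\log m},\frac d{m\mathcal K}\Big\},\qquad\rho^2=\frac{2a^2}{1+a^2}.$$
Then $a^2\ge\mu^2/(2n)$ and $sa^2\le1$. Draw $\theta^*=a1_S$, with $S$ uniform among sets of size $s$. Under this prior we may fix the coins.

Let $\hat S$ index the $s$ largest entries of $\hat\theta$. Pairing missed indices with false ones gives $\|\hat\theta-\theta^*\|^2\ge a^2|S\setminus\hat S|/4$. It therefore suffices to prove, for each set $T$ of size $s-1$, that
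$$\operatorname*{avg}_{i\notin T}\ \mathbb P_{T\cup\{i\}}(i\in\hat S)\le2/3. \tag{11}$$

Define a reference law $\mathbb Q$ by
$$y_j=a\mathbf X_j1_T+\sqrt{1+a^2}\,e_j,$$
with independent standard Gaussian vectors $e_j$. Under $\mathbb Q$, the average in (11) is at most $s/(d-s+1)\le1/3$.

Write each column $i\notin T$ of $\mathbf X_j$ as $(Y_{ji}+Z_{ji})/\sqrt2$, with independent standard Gaussian summands. Giving $Y_{ji}$ and $e_j$ coordinatewise correlation $\rho$, for every $j$, produces the data law $\mathbb P_{T\cup\{i\}}$. The likelihood ratio on machine $j$ is $f(Y_{ji},e_j)$, where
$$\log f(Y,e)=-\frac n2\log(1-\rho^2)+\frac{\|e\|^2}2-\frac{\|e-\rho Y\|^2}{2(1-\rho^2)} .$$
All expectations below are under $\mathbb Q$.

*Step 2: truncation.* Clip $f-1$ to $[-1/4,1/4]$ and call the result $\psi$. Put $\tilde f=1+\psi-\mathbb E[\psi\mid e]$. Then $\tilde f\in[1/2,3/2]$ and $\mathbb E[\tilde f\mid e]=1$.

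For $1\le|t|\le1/(2\rho)$, Gaussian integration gives
$$\mathbb Ef^{1+t}=(1-\rho^2)^{-nt/2}(1-t^2\rho^2)^{-n/2}\le e^{C\mu^2t^2}.$$
Take $t=\pm C_2\log m$, with $C_2$ large and then $c_1$ small. These values are admissible because $n\ge\log m$. Since $\mathbb E[f\mid e]=1$, Markov's inequality gives
$$\mathbb E|f-\tilde f|\le2\,\mathbb E\big(|f-1|-\tfrac14\big)_+\le C(4/5)^{|t|}e^{C\mu^2t^2}\le\frac1{10m}.$$
Replacing $f$ by $\tilde f$ on every machine thus produces a law $\tilde{\mathbb P}_i$ within total variation $1/10$ of $\mathbb P_{T\cup\{i\}}$.

Where $f\ge3/4$, we have $\|e-\rho Y\|^2\le\|e\|^2+2\mu^2+1$. Differentiating $f$ on the unclipped region shows that $\tilde f(\cdot,e)$ has Lipschitz constant at most $C\rho\sqrt{1+\|e\|^2}$.

*Step 3: information from one machine.* Let $\mathcal G$ contain all the $e_j$, all columns indexed by $T$, and all the master's variables. Let $\Pi$ be the transcript, and put $Y_j=(Y_{ji})_{i\notin T}$ and $Z_j=(Z_{ji})_{i\notin T}$. We claim that, for $j\ge2$ and almost every value $g$ of $\mathcal G$, the mutual information satisfies
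$$I(Y_j;\Pi\mid\mathcal G=g)\le C\mathcal K. \tag{12}$$

Condition also on the data of the other machines. By independence, this can only increase the mutual information. The instruction to machine $j$ is now fixed. The transcript is determined by $M=(\beta,F_\beta)$, where $\beta$ is the bit string on link $j$ and $F_\beta$ lists the real messages.

The statistic $M$ depends only on $X=(Y_j+Z_j)/\sqrt2$. Given $X=x$, the density of $Y_j$ relative to Gaussian measure has logarithmic gradient $\sqrt2x-y$. Given $M$, the corresponding gradient at $Y_j$ is therefore $\mathbb E[Z_j\mid M,Y_j]$. The log-Sobolev inequality yields
$$I(Y_j;M)\le\tfrac12\,\mathbb E\,\|\mathbb E[Z_j\mid M,Y_j]\|^2 .$$
For fixed $Y_j$, each $F_\beta$ is rational in $Z_j$ of degree at most $D$. Corollary 1 proves (12). For $k=1$ and $B=0$, use Theorem 1(b) instead.

*Step 4: combining the machines.* Under $\mathbb Q$, the machines' variables remain independent given $(\mathcal G,\Pi)$. This follows by induction, since each message is a function of one machine's data and the past. On $\sigma(\mathcal G,\Pi)$ we therefore have
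$$\frac{d\tilde{\mathbb P}_i}{d\mathbb Q}=\prod_{j=1}^m(1+u_{ji}),\qquad u_{ji}=\mathbb E[\tilde f(Y_{ji},e_j)\mid\mathcal G,\Pi]-1 .$$
Here $\mathbb Eu_{ji}=0$ and $|u_{ji}|\le1/2$. Since $u-\log(1+u)\le u^2$ on this range, the restricted laws satisfy
$$\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P}_i)\le\sum_j\mathbb Eu_{ji}^2 .$$

For the master, the variance inequality in (F3) gives $\mathbb Eu_{1i}^2\le C\mu^2$. For $j\ge2$, apply the last inequality of (F3) to the posterior law of each $Y_{ji}$. Relative entropy with respect to a product measure is superadditive, so (12) gives
$$\sum_{i\notin T}\mathbb Eu_{ji}^2\le C\rho^2\,\mathbb E(1+\|e_j\|^2)\,\mathcal K\le C\mu^2\mathcal K .$$

The average divergence is thus at most $C\mu^2(1+m\mathcal K/d)\le Cc_1$. For small $c_1$, Pinsker's inequality bounds the average total variation by $1/10$. The left side of (11) is then at most $1/3+1/10+1/10<2/3$. ∎

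## V. Conclusions

Unlimited precision does not let a few algebraic messages of low degree carry much information about Gaussian data. Within the protocols of Section II, this rules out an unconditional centralized guarantee at the communication cost of Two-way Truncation in high dimension. For a single number, the information is of exact order $D^{2/3}$ until it reaches the dimension, and the degree needed for the centralized rate is $d^{3/2}$ up to logarithmic factors.

Three questions remain. For $k\ge2$, our bounds leave a gap between $kD^{2/3}$ and $kD$. We do not know whether selection bits can be charged additively in Corollary 1. Our model also excludes messages whose coefficients depend arbitrarily on the same machine's earlier exact replies, as well as nonrational messages such as logistic gradients.
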